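# The Outcome of Constrained Simulated Annealing with Unbounded Multipliers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained simulated annealing (CSA), introduced by Wah and Wang, makes Metropolis descents in the variables and Metropolis ascents in the Lagrange multipliers. Their analysis confines the multipliers to a finite set. We study CSA with unit multiplier steps, no upper limit on the multipliers, and no stopping rule. We construct one satisfiable set of clauses on which it simulates a universal computer, whose input is written in the objective. Under geometric or logarithmic cooling from a random start, no algorithm can separate the objectives for which CSA converges to constrained global minima with probability at least 0.99 from those for which, with probability at least 0.99, it never finds a feasible point. Finding a feasible point remains undecidable in this sense when the temperature at trial $k$ rises like $k^a$, for any $a<1/2$. The exponent is sharp: at temperatures growing faster than $\sqrt{k/\ln k}$, CSA almost surely visits a global minimum of every feasible finite problem. We also prove that it is undecidable whether Morris's breakout method solves a given satisfiable formula, with repeated clauses allowed. Its successful runs therefore obey no computable time bound.

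## 1 Problem Definition

We consider problems of the form

$$\text{minimize } f(x)\quad\text{subject to}\quad h_j(x)=0,\ \ j=1,\dots,m, \tag{1}$$

where $x$ ranges over a finite set $X$ with a symmetric, connected neighborhood relation, $|X|\ge2$, and $h_j\ge0$ measures the violation of constraint $j$. We assume that a feasible point exists and write $X_{opt}$ for the set of constrained global minima. The discrete Lagrangian is

$$L(x,\lambda)=f(x)+\sum_j\lambda_jh_j(x).$$

**Definition 1.** *In a* clause problem, *$X=\{0,1\}^n$, neighbors differ in one variable, and $h_j(x)$ is 1 if $x$ falsifies the $j$-th clause and 0 otherwise. Clauses may be repeated.*

Each clause is a linear inequality in 0–1 variables.

**Definition 2.** *A search $x_0,x_1,\dots$* reaches *a set if some $x_k$ lies in it, and* converges *to the set if all but finitely many $x_k$ do.*

Multipliers are attractive because the search finds its own penalties. The analysis of CSA in [14], however, uses a finite multiplier space whose largest element is already a sufficient penalty. No such limit appears in the procedure or the implemented update given there, nor in the basic weighting methods that preceded it [10, 12]. This leaves the question of when a search that sets its own penalties succeeds.

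**Example 1.** Let $X$ be the path $0,1,2$, with $f=0$ and one constraint whose violations are $1,2,0$. While the search waits at $0$, the multiplier grows, and so does the barrier at $1$. The search may therefore stay at $0$ forever. ∎

Such traps are easy to recognize. One might hope for a criterion that recognizes all of them, as Hajek's depth condition [3] does for ordinary annealing. We prove that no computable criterion exists, even for clause problems. The search space is finite, but the multipliers form an unbounded memory, and the noisy search can compute with it reliably.

Section 2 reviews earlier work, and Section 3 states the procedures and results. Section 4 constructs a formula on which every search satisfying three simple conditions simulates a counter program. Section 5 verifies these conditions and locates the temperature threshold. Section 6 concludes.

## 2 Previous Work

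### 2.1 Penalty Formulations

With fixed penalties, annealing takes place on a finite landscape, and Hajek [3] gave a necessary and sufficient condition for convergence. Geman et al. [2] obtain convergence to constrained minima with penalties that increase on a prescribed, very slow schedule. Predicting the end point of deterministic descent can be PSPACE-complete [11], as can questions about best-response dynamics in finite games [9]. Those prediction problems have finitely many states and are decidable.

### 2.2 Lagrangian Formulations

Morris's breakout method [10] adds one to the weight of every violated clause at a local minimum. The discrete Lagrangian method [12] interprets such weights as multipliers, and CSA [13, 14] randomizes both kinds of move. The same principle drives the integer-programming heuristic Feasibility Jump [7]. Other methods also shrink the weights periodically [6]; our results do not cover them.

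Morris already showed that breakout can fail. Zhang and Wittenburg [15] proved a distributed version complete on acyclic constraint graphs and incomplete in general. Continuous descent–ascent can likewise be attracted to spurious sets [5]. These results exhibit failure, and we know of no earlier proof that failure is undecidable for a weighting method.

We borrow three standard ideas: counter machines [8], their simulation by quantities that grow at piecewise-constant rates [1, 4], and widely separated weights that steer a descent [11]. In [1, 4] the designer supplies the finite control. Here the control must itself be made of clauses, and a clause gains weight only while it is violated. Any clause that is always obeyed is eventually outweighed. The main task is thus to make the search violate its own control clauses periodically, without losing control.

## 3 The Search Procedures and Their Outcomes

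Figure 1 gives the version of CSA that we analyze.

```
1. procedure CSA
2.     choose x; set λ = 0
3.     for k = 0, 1, 2, ... do
4.         generate a neighbor of (x, λ) uniformly at random
5.         if it is (x', λ), accept it with probability
               min{1, exp((L(x,λ) − L(x',λ)) / T_k)}
6.         if it is (x, λ'),  accept it with probability
               min{1, exp((L(x,λ') − L(x,λ)) / T_k)}
7.     end_for
8. end_procedure
```

**Fig. 1.** CSA with unbounded multipliers.

In Line 4, a neighbor either replaces $x$ by one of its neighbors or changes the multiplier of one violated constraint by $\pm1$, keeping it nonnegative. The uniform generation, unit steps and acceptance rule are those of the worked example in [14]. We remove the upper limit on $\lambda$, and we use neither a stopping rule nor the step-size adaptation of their experiments. The schedule $(T_k)$ is any deterministic positive sequence.

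The *breakout method* starts with weight 1 on every clause. As long as some flip strictly lowers the total weight of violated clauses, it makes such a flip, chosen arbitrarily. Otherwise it adds 1 to the weight of each violated clause. It stops at a solution.

Fix a counter program $\Pi$ for which halting on input $N\in\mathbb N$ is undecidable [8].

**Theorem 1.** *Let $0\le a<1/2$, $T^0>0$ and $\delta>0$. There are a satisfiable set of clauses and a computable sequence of integer-valued objectives $f_N$ with the following property. Run CSA with objective $f_N$, a uniformly random starting point, and any schedule satisfying $T_k\le T^0(k+1)^a$. Then, with probability at least $1-\delta$:*

*(a) if $\Pi$ halts on $N$, the search reaches a feasible point, and if moreover $T_k\le T^0/\ln(k+e)$ for all $k$, it converges to $X_{opt}$;*

*(b) if $\Pi$ does not halt on $N$, the search never reaches a feasible point.*

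The extra condition in (a) covers geometric and logarithmic cooling. Under any such schedule, no algorithm can approximate the probability of convergence within a fixed error smaller than $1/2$.

**Theorem 2.** *Let $\delta>0$. There is a computable sequence of satisfiable formulas $\Phi_N$, with repeated clauses allowed, for which the following holds from the all-false assignment and from a fraction at least $1-\delta$ of all starting assignments. If $\Pi$ halts on $N$, every execution of the breakout method finds a solution. Otherwise, no execution does.*

In particular, no computable function of the formula's size bounds the length of successful executions. Running one execution for that long would decide halting.

**Theorem 3.** *If $T_k/\sqrt{k/\ln k}\to\infty$, then on every problem (1) and from every starting point, CSA reaches $X_{opt}$ with probability one.*

Thus the exponent $1/2$ in Theorem 1 cannot be included.

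## 4 Simulation of a Counter Program

### 4.1 Regular Runs

Fix an integer $b\ge10$ and put $\eta=1/b$.

A *run* on a formula is a sequence of assignments $x_k$, weight vectors $w_k$ and times $t_k$. Step $k$ flips at most one variable and lasts $t_{k+1}-t_k\in[0,1]$. This time is spent at $x_k$. We require that $t_k\to\infty$ unless a solution is reached.

A run also has a *prehistory*, which allots nonnegative integer times, with total $t_0$, to assignments. The *exposure* $\theta_j$ of clause $j$ is the time spent so far, prehistory included, at assignments that violate it.

The *cost* of a flip at step $k$ is the change that it causes in $\sum_jw_{k,j}h_j$. The flip is *closed* if its cost exceeds $t_k^{1-4\eta}$, and *open* if its cost is below $-t_k^{1-4\eta}$.

**Definition 3.** *A run is* regular *if:*

- **(R1)** *$|w_{k,j}-\theta_j|\le t_k^{1-4\eta}$ for every step $k$ and clause $j$;*
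- **(R2)** *no closed flip is made;*
- **(R3)** *if a variable is not flipped in steps $k,\dots,k'-1$, then those of these steps at which its flip is open last at most $t_{k'}^{1-4\eta}$ in total.*

**Theorem 4.** *There are a satisfiable formula $\Phi$, an assignment $x^0$ and a constant $S_0$ with the following property. Given $N$ and an integer $S\ge\max(S_0,4^{bN})$, one can compute a prehistory with $S\le t_0=O(S)$ in which every clause has exposure at least $\sqrt S$. Every regular run from $x^0$ with this prehistory reaches a solution if and only if $\Pi$ halts on $N$.*

The rest of this section proves Theorem 4. Implicit constants depend only on $\Phi$, and $S_0$ is chosen last. We divide a run into periods in which $t=\Theta(\sigma)$ for a scale $\sigma\ge S$, and write $\varepsilon=\sigma^{1-4\eta}$.

All timing in the construction uses one mechanism. The search waits until a flip becomes affordable, and a second flip then prevents its return.

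**Lemma 1.** *Let a group of variables be in position $P$, and let $P'$ be $P$ with $v$ flipped. Suppose that $t=\Theta(\sigma)$ and the following hold while the group is at $P$ or $P'$.*

*(i) At $P'$ the flip of another member $v'$ is open. Apart from this flip and flips of $v$, all flips in the group are closed.*

*(ii) The cost of going from $P$ to $P'$ is at most $\mu(\theta^*-\theta)+O(\varepsilon)$. Here $\mu\ge1$ and $\theta^*$ are fixed, $\theta$ advances with the time spent at $P$, and initially $\theta\le\theta^*+O(\varepsilon)$.*

*Then the group leaves by flipping $v'$ at $P'$. It spends time $O(\varepsilon)$ at $P'$ and leaves with $\theta\le\theta^*+O(\varepsilon)$. If (ii) is an equality up to $O(\varepsilon)$ at the first flip of $v$, then it leaves with $\theta=\theta^*+O(\varepsilon)$.*

*Proof.* Applying (R3) to $v'$ bounds the time at $P'$. Once $\theta$ exceeds $\theta^*$ by a large multiple of $\varepsilon$, the move from $P$ to $P'$ is open and its reverse is closed. By (R3), only $O(\varepsilon)$ further time is spent at $P$. The last claim follows from (R2) at the first flip of $v$. ∎

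### 4.2 Registers

We take $\Pi$ in the following form. In each step it tests which counters are zero. It halts if the first counter is nonzero. Otherwise it changes each counter by an amount $\Delta\in\{-1,0,1\}$ determined by the test results, never decreasing a zero counter. Any counter machine has this form once its control states are represented by additional 0–1 counters. Initially one counter equals $N$ and the others are at most 1.

Represent each counter by four increasing *registers* $A,B,A',B'$, with value $\log_4(A/B)$. Initially $B=S^{1-2\eta}$, $A'=B'=B/4$, and $A$ is determined by the counter's value. One step of $\Pi$ is carried out by the following *pass*.

1. For each counter in turn, raise $B'$ to $\min(A,2B)$ and branch according to which term is smaller. This is a zero test, and the two terms differ by a factor of at least 2. If the first counter is nonzero, halt at once.
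2. For each counter, raise $A'$ to $A$ and then raise $A$ to $4^{b+[\Delta=1]}A'$. Finally raise $B$ to $4^{b+[\Delta=-1]}B'$ if the counter was zero, and to half of that amount otherwise.

Each instruction increases its register by a factor of at least 2. A completed pass multiplies every $A$ and $B$ by $4^b$ or $4^{b+1}$. We call the numbers produced by this exact procedure the *ideal values*.

A pass is a finite tree of instructions with one halting leaf. Each instruction has one or two *exits*. Exit $e$ is taken when the register $i(e)$ being raised reaches $\beta_e$ times another register $j(e)$, where $\beta_e$ is a positive integer.

We embed this tree in a cube of *scratch variables* $y$. Give each exit $e$ two *shared* variables $s_e,c_e$. The *setting* of register $i$ is

$$(s_e,c_e)=\begin{cases}(1,0)&\text{if } i(e)=i,\\ (1,1)&\text{if } j(e)=i,\\ (0,0)&\text{otherwise.}\end{cases}$$

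Build a rooted tree $Y$ of assignments, starting at $y=0$. A *fresh* variable is a new variable that is flipped on only one edge.

- Begin with two fresh flips, and follow every flip of a shared variable by two fresh flips.
- For each instruction, flip shared variables one at a time until the setting of its register is reached. After the two fresh flips that follow, call the current node the instruction's *station*.
- For each exit $e$, leave the station by flipping $c_e$. Call the resulting node the *head* of $e$, and continue from it with the next instruction.
- At the end of each branch, return all shared variables to 0.

Call the last two fresh variables of the halting branch $u_1,u_2$.

**Lemma 2.** *The nodes of $Y$ are distinct assignments, and two of them are adjacent in the cube only if they are adjacent in $Y$.*

*Proof.* If the tree path between two nodes has two fresh edges, their Hamming distance is at least 2. Otherwise the path has at most one shared edge, or two that are exits of the same station. All its variables are then different, so the Hamming distance equals its length. ∎

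### 4.3 The Formula

A *pattern* is a conjunction of literals. We *forbid it with multiplicity $\mu$* by including $\mu$ copies of the clause that negates it. The copies have a common exposure $\theta$, and their total weight is $\mu\theta+O(\varepsilon)$ by (R1).

Besides $y$, the formula has *clock variables* $z_0,\dots,z_{K-1}$, indexed modulo $K$, and *keys* $\kappa_1,\dots,\kappa_J$. Let $Z$ be the set of indices of true clock variables. The clock will cycle through the *windows* $Z=\{p\}$, passing briefly through $\{p,p+1\}$. A pass is executed in window 0, and the other windows renew the weights of the control clauses. Put $O_p=z_p\wedge\neg z_{p-1}$.

**Landscape patterns.** For each scratch assignment outside $Y$ in which $u_1,u_2$ are not both true, a *wall* is the pattern saying that $y$ equals this assignment.

Each node of $Y$ other than the root, the heads and the halting leaf has a *slope*, the pattern saying that $y$ equals this node. At a station we delete the variables $c_e$ of its exits from the slope. That slope then covers the station and its heads, and by Lemma 2 no other node of $Y$.

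**Schedule.** Every window $p\ne0$ has a *target* assignment of $y$. Window 1 has target 0. The remaining windows form consecutive blocks of three, with targets $(\bar y,\bar y,0)$. There are four kinds of block, and $p$ below denotes the first window of a block.

1. For each wall or slope there is a block whose target $\bar y$ is its assignment or node.
2. For each scratch variable $v$ and $\alpha\in\{0,1\}$ there is a block in which $\bar y$ has $v=\alpha$ and all other variables 0. It has the *partner* pattern $O_p\wedge(v=\alpha)$.
3. For each key $\kappa_i$ there is a block with $\bar y=0$ and partner pattern $O_p\wedge\neg\kappa_i$.
4. Further blocks with $\bar y=0$ are added until $K\ge100R^2$, where $R=4^{b+2}$.

In blocks of kinds 2 and 3, we say that $v$ or $\kappa_i$ *spars* in window $p$. Let $W(v,\alpha)$ be the set of windows $p\ne0$ whose target has $v=\alpha$.

**Multiplicities.** Let $K_0$ be one more than the number of windows in blocks of kinds 1 and 2. Let $D$ be the height of $Y$ and $n_y$ the number of scratch variables. Define, in this order,

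$$\Gamma=100K_0R,\qquad H=200R^2,\qquad F=\Gamma(H+M),\qquad J=\Gamma(2n_y+2)F,$$

where $M$ is the total multiplicity of the walls and slopes in Table 1. None of $K_0,D,n_y,M$ depends on $J$ or $K$.

**Table 1.** The patterns forbidden by $\Phi$.

| Name | Pattern | Multiplicity |
|---|---|---|
| clock $U_p$ | $z_p$ | $9R-8$ |
| clock $G_p$ | $z_p\wedge\neg z_{p+1}$ | $8$ |
| clock $C_p$ | $\bigwedge_{r\ne p}\neg z_r$ | $1$ |
| hold | $\kappa_i\wedge\neg u_j$, for $j=1,2$ | $H$ |
| force | $(v\ne\alpha)\wedge\bigwedge_{r\notin W(v,\alpha)}\neg z_r$ | $F$ |
| partner | as above | $F$ for kind 2, $2H$ for kind 3 |
| wall | as above | $\Gamma^D$ |
| slope at depth $d$ | as above | $\Gamma^{D-d}$ |
| start | $O_0\wedge(y=0)$ | $\Gamma^D$ |
| register | $O_0\wedge s_e\wedge\neg c_e$ | $1$ |
| register | $O_0\wedge s_e\wedge c_e$ | $\beta_e$ |

The clock patterns are included in $J$ copies. In copy $i$, the patterns $U_0,G_0,C_0$ receive the extra conjunct $\neg\kappa_i$.

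The formula is satisfiable: take $Z=\{0\}$, all keys true, and $y$ at the halting leaf.

**Prehistory.** Put $\rho=R^{1/(K-1)}$, so that $1<\rho\le1.01$. Keys are false in the following allotments unless they spar.

- For $p\ne0$, allot time $S\rho^p$ to $Z=\{p\}$ with $y$ at its target. If a variable spars in $p$, split this time equally between its two values.
- Allot total time $S$ to $Z=\{0\}$. For each register, spend its initial ideal value at one of its stations. Spend $S^{1-2\eta}$ at the root and the remainder at a non-halting leaf.

Round these times to integers. Every clause then has exposure at least $\sqrt S$. In the starting assignment $x^0$, only $z_0$ is true.

### 4.4 Behavior of a Regular Run

Let $\tau_p$ be the time spent so far with $Z=\{p\}$. Let $V_i$ be the time spent with $Z=\{0\}$ and $y$ at a station of register $i$. Both include the prehistory.

We show that the run consists of *visits* $\ell=0,1,\dots$ to the windows $q=\ell\bmod K$. Visit $\ell$ lasts until $Z=\{q+1\}$, and its scale is $\sigma=S\rho^\ell$.

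In one round of $K$ visits, $\sigma$ grows by a factor between $4^{b+2}$ and $4^{b+3}$. There will be one pass per round. Since $4^N\le S^\eta$, all ideal register values are

$$\Omega(\sigma^{1-3\eta})\quad\text{and}\quad O(\sigma^{1-\eta/2}). \tag{2}$$

They are therefore much larger than $\varepsilon$ and much smaller than $\sigma$.

We maintain the following invariants until the halting leaf is reached.

- **(I1)** $Z$ is $\{q\}$ or $\{q,q+1\}$. At most one key is true, and none is true when $z_0$ is. The variables $u_1,u_2$ are not both true.
- **(I2)** At the start of the visit, $\tau_{q+i}$ is within 1% of $\sigma\rho^i$ for $0\le i<K$. During the visit, $\tau_q\le2R\sigma$. The clock patterns of window $p$ have exposure $\tau_p+O(\varepsilon)$.
- **(I3)** Walls, slopes, forces and holds have exposure at least $\sigma/3$. These patterns, the partners and the start pattern all have exposure at most $3K_0R\sigma=0.03\,\Gamma\sigma$.
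- **(I4)** Between instructions, each $V_i$ is within 1% of its ideal value. The two register patterns of exit $e$ have exposures $V_{i(e)}+O(\varepsilon)$ and $V_{j(e)}+O(\varepsilon)$, respectively.

They hold initially and give $t=\Theta(\sigma)$. We assume them up to the current step. The numerical bounds are recovered below with room to spare, and one step changes an exposure by at most 1, so induction on steps applies.

By (I3), a wall, slope or force of multiplicity $\Gamma\mu$ outweighs, by a factor of at least 10, patterns listed in (I3) of total multiplicity $\mu$. Register patterns have weight $o(\sigma)$.

**Step 1: flips of the clock.** The patterns other than clock patterns that contain a given $z_p$ have total weight at most $J\sigma$, by the choice of $J$. At most one copy of the clock is affected by a true key. Up to $O(\varepsilon)$, we obtain these estimates.

- Setting $z_p$, for $p\notin\{q,q+1\}$, violates $U_p$ and repairs at most $C_q$ or $G_{q+1}$. It costs at least $7JR\sigma-2JR\sigma-J\sigma$, so it is closed.
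- Clearing $z_q$ at $Z=\{q\}$ violates every $C_p$ with $p\notin\{0,q\}$. It costs at least $0.9J(K-2)\sigma-18JR^2\sigma-J\sigma$, so it is closed.
- Clearing $z_q$ at $Z=\{q,q+1\}$ repairs $U_q$ and violates $C_{q+1}$. It costs at most $-7JR\sigma+3J\sigma$, so it is open.
- Setting $z_{q+1}$ at $Z=\{q\}$ repairs $G_q,C_q$ and violates $U_{q+1},G_{q+1}$.

Keys are false in windows $K-1$ and $0$ by Step 2. Hence the clock patterns contribute to the cost of the last flip the amount

$$9J(R\tau_{q+1}-\tau_q)+O(\varepsilon). \tag{3}$$

In particular, $Z$ remains $\{q\}$ while $\tau_q\le2\sigma$, which covers at least the first $0.9\sigma$ time units of the visit.

**Step 2: keys, and scratch variables outside window 0.** Consider a key that is not sparring. Setting it violates a hold of weight at least $66R^2\sigma$ and repairs clock patterns of weight at most $30R^2\sigma$. This flip is therefore closed. Clearing such a key is open, so a key that has finished sparring becomes false within time $O(\varepsilon)$.

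At $Z=\{q\}$ with $q\ne0$, each scratch variable has exactly one active force. Unless the variable spars, this force outweighs all competing patterns. Flips toward the target are open and flips away from it are closed. Within time $O(\varepsilon)$, all non-sparring variables settle at their targets, where they stay until $z_{q+1}$ is first flipped.

At $Z=\{q,q+1\}$ with $q,q+1\ne0$, a force stays active if the two targets agree on its variable. Consequently, a scratch variable can be true during a block, or on the way into it, only if it is true in the block's target or spars in that block. No block allows both $u_1$ and $u_2$. The same conclusion holds in window 1, which is entered from a non-halting leaf.

At $Z=\{K-1,0\}$ all forces are inactive. However, $y=0$ and $O_0$ is false, so every scratch flip violates a wall or slope and repairs nothing. These flips are closed. Thus window 0 is always entered with $y=0$.

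**Step 3: sparring.** Suppose that a variable spars in window $q$. One of its values violates the partner. The other violates its force, or both of its holds if it is a key. The two sides have the same total multiplicity $\mu$. Other patterns contribute at most $0.03\mu\sigma+O(\varepsilon)$ to the cost of flipping it.

Let $\theta'$ be the exposure of the partner and $\theta$ that of the opposing side. The two holds of a key have equal exposures, since the key is true only when $y=0$. We claim that $\theta'-\theta\le\sigma/4$ at all times.

The difference can increase only during visits to $q$. At the start of such a visit it is at most $\sigma/8$, by the prehistory or by the claim for the previous round. Whenever it exceeds $\sigma/8$, the flip that repairs the partner is open and its reverse is closed. By (R3), the difference can then grow by only $O(\varepsilon)$. This proves the claim.

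Since $\theta+\theta'\ge\tau_q$, we get $\theta\ge(0.99\sigma-\sigma/4)/2>0.36\sigma$, both now and until the next visit to $q$.

**Step 4: the pass.** Let $q=0$. The forces are inactive, the keys are false, and $O_0$ is true.

Let $y_1$ be the child of the root, and let $\theta^*$ be the exposure of its slope divided by $\Gamma$. Then $\theta^*\le0.03\sigma$. Apply Lemma 1 with $P=0$, $P'=y_1$, and $\theta$ the exposure of the start pattern. The initial condition on $\theta$ holds by the prehistory or by the preceding pass, since exposures never decrease. The start pattern therefore weighs at most the slope of $y_1$ plus $O(\varepsilon)$, so flips into walls are closed. The search passes beyond $y_1$ within time $0.03\sigma+O(\varepsilon)$.

By Lemma 2, every flip from a later node of $Y$ leads to its parent, to a child, or to a wall. Flips into walls are closed. At a node that is not a head, the flip to the parent is closed. At a node that is not a station, the flip to the child, if there is one, is open. Thus the search moves down the tree and spends time $O(\varepsilon)$ at each node other than the root, a station or a leaf.

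A station and its heads violate the same slope, so the slope cancels exactly from the cost of an exit. By (I4), exit $e$ costs

$$\beta_eV_{j(e)}-V_{i(e)}+O(\varepsilon).$$

If there are two exits, their ideal thresholds differ by a factor of at least 2. By (2), the exit with the larger threshold stays closed until the other has been taken. Lemma 1 shows that the correct exit is taken, with

$$V_{i(e)}=\beta_eV_{j(e)}+O(\varepsilon). \tag{4}$$

The whole pass takes time at most $0.03\sigma+o(\sigma)$, so it finishes before the clock can move. At a non-halting leaf every scratch flip is closed, both at $Z=\{0\}$ and at $Z=\{0,1\}$. The search stays at that leaf for the rest of the visit.

**Step 5: the end of a visit.** Apart from clock patterns, setting $z_{q+1}$ at $Z=\{q\}$ can change only the status of forces, which it can only switch off. Its cost is therefore at most (3).

At the first such flip, the cost equals (3). Indeed, all forces on non-sparring variables are then satisfied. The force on a sparring variable remains active, because the first two windows of a block have the same target.

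By Step 1 and Lemma 1, the visit ends with

$$\tau_q=R\tau_{q+1}+O(\varepsilon). \tag{5}$$

Only time $O(\varepsilon)$ elapses between the first flip of $z_{q+1}$ and the end of the visit.

**Step 6: the errors remain small.** Steps 1, 2 and 4 give (I1).

The exposure of a clock pattern differs from $\tau_p$ only by time spent with $|Z|=2$. The exposure of a register pattern differs from the corresponding $V_i$ only by time spent at intermediate nodes of $Y$ other than stations. In each visit these times are $O(\varepsilon)$ directly by (R3), with constants that do not depend on earlier errors. The scales grow geometrically, so the sums over all preceding visits are also $O(\varepsilon)$.

Because $R=\rho^{K-1}$, equation (5) without its error term reproduces the progression in (I2). By (2), each use of (4) or (5) increases the largest logarithmic error in the $V_i$ and $\tau_p$ by $O(\sigma^{-\eta})$. These increases sum to $O(S^{-\eta})$. This proves (I2) and (I4) for large $S_0$.

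It remains to check (I3). Each wall or slope has exposure at least $\tau_p-O(\varepsilon)$, where $p$ is the first window of its own block. Apart from total time $O(\varepsilon)$, it is violated in at most $K_0$ windows, so its exposure is at most $2K_0R\sigma+O(\varepsilon)$. Each force, hold or partner is violated in only one window, again apart from time $O(\varepsilon)$. Step 3 gives the lower bound for forces and holds, and Step 4 bounds the start pattern. This closes the induction.

**Step 7: halting.** If $\Pi$ never halts, the invariants hold forever. Some $U_q$ is always violated, so the run never reaches a solution.

If $\Pi$ halts, the run reaches the halting leaf early in a visit to window 0. Now $u_1=u_2=1$ and all $s_e$ are false. Clearing either $u_j$ violates a wall or slope, and setting an $s_e$ violates a register pattern. These flips are closed by (I3) and (2), whatever happens to the other scratch variables.

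All holds are now satisfied. Setting $\kappa_i$ is open because it repairs copy $i$ of $U_0,G_0,C_0$, and clearing it is closed. Removing these violated patterns cannot lower the cost of a clock flip, so the clock stays at $\{0\}$. Within time $O(\varepsilon)$ all keys are true and every clause is satisfied. This proves Theorem 4. ∎

## 5 Application to the Search Procedures

### 5.1 Growth of the Multipliers

Let $p_k$ be the probability with which each neighbor is generated at trial $k$ of CSA. On a fixed problem it is bounded below by a constant $p>0$.

**Lemma 3.** *For each constraint $j$ there is a martingale $M_k$, with $M_0=0$ and increments bounded by 2, such that*

$$\Big|\lambda_j(k)-\sum_{i<k}p_i\big(1-e^{-h_j(x_i)/T_i}\big)\Big|\le2\max_{i\le k}|M_i|.$$

*Proof.* When constraint $j$ is violated, $\lambda_j$ increases with probability $p_k$. If it is positive, it decreases with probability $p_ke^{-h_j(x_k)/T_k}$. When it is zero, record a fictitious decrease with this same probability, disjointly from an increase. This is possible because $p_k\le1/2$.

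Let $\xi_k$ be the sum of all real and fictitious changes. Then $\lambda_j(k)=\xi_k-\min_{i\le k}\xi_i$. Also, $\xi_k$ is the nondecreasing sum in the statement plus a martingale $M_k$. The bound follows. ∎

### 5.2 Proof of Theorem 1

Choose $b\ge10$ so that $(1-a)(1-4\eta)>1/2$. Take $\Phi$, $x^0$ and the prehistory from Theorem 4, and let $\nu_j$ be the initial exposure of clause $j$.

To handle a random start, add variables $r\in\{0,1\}^s$ that occur in no clause, where $(s+1)2^{-s}\le\delta/2$. Let $|r|$ be the number of ones in $r$, and let dist denote Hamming distance. Define

$$g(x,r)=\begin{cases}0&\text{if } |r|=s,\\ s-|r|&\text{if } |r|<s,\ x=x^0,\\ s+\operatorname{dist}(x,x^0)+|r|&\text{if } |r|<s,\ x\ne x^0.\end{cases}$$

Let $g_{\max}$ be its maximum. While $|r|<s$, every flip changes $g$ and some flip decreases it. From a start with $|r|\le s-2$, any sequence of decreasing flips first attains $|r|=s$ at $x=x^0$. A random start has $|r|\le s-2$ with probability at least $1-\delta/2$, and we assume this from now on.

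The objective is

$$f_N(x,r)=\sum_j\nu_jh_j(x)+\Lambda g(x,r),\qquad\Lambda=4mt_0=\Theta(S).$$

We show that each exceptional event below has probability tending to 0 as $S\to\infty$, uniformly in $N$ and in the schedule. It then suffices to take $S=S_1 4^{bN}$ with a sufficiently large constant $S_1$.

**Initial descent.** During the first $\sqrt S$ trials the multipliers sum to at most $\sqrt S$. Flips that decrease $g$ are accepted, and flips that increase it raise $L$ by at least $\Lambda/2$. With probability tending to 1, the search therefore arrives at $x=x^0$, $|r|=s$ at some trial $k_0\le\sqrt S$.

Put $k_1=(\Lambda g_{\max})^2$. Leaving $|r|=s$ raises $L$ by at least $\Lambda$. The probability of doing so by trial $k_1$ is at most

$$(k_1+1)\exp\!\big(-\Lambda/(T^0(k_1+1)^a)\big),$$

which tends to 0 because $2a<1$.

**The run.** From trial $k_0$ on, regard the search as a run on $\Phi$ with weights $\nu+\lambda$, starting at time $t_0$. Let trial $k$ last $p_k(1-e^{-1/T_k})$. For a constant $c>0$, its time satisfies $t_k\ge S/2+ck^{1-a}$. Hence

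$$t_k^{1-4\eta}\ge E_k:=(S/2+ck^{1-a})^{1-4\eta}.$$

By the choice of $b$, $E_k$ grows as a power of $k$ greater than $1/2$. For large $S$ we have $E_k\ge4\max(\sqrt k,\sqrt S)$ for all $k$.

For $k_0\le k\le k_1$, the cost of a flip in this run equals its change in $L$. For $k>k_1$, the two differ by at most $\Lambda g_{\max}\le E_k/4$.

**Regularity.** By Azuma's inequality, all martingales in Lemma 3 satisfy $|M_k|\le E_k/4$ at all trials, except with probability at most

$$2m\sum_{k\ge1}\exp\!\big(-E_k^2/(128k)\big).$$

The first $k_0$ trials contribute at most $\sqrt S$ to the sum in Lemma 3, so (R1) follows.

A closed flip raises $L$ by at least $E_k/2$. Thus (R2) fails with probability at most

$$\sum_k\exp\!\big(-E_k/(2T^0(k+1)^a)\big).$$

An open flip lowers $L$ and is accepted whenever it is generated. If (R3) fails for $v$ on an interval beginning at trial $k$, then $v$ is not generated in the first $\lceil E_k\rceil$ trials from $k$ on at which it is open. Thus (R3) fails with probability at most

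$$n\sum_k(1-p)^{E_k}.$$

All three sums tend to 0 by dominated convergence. Theorem 4 now gives (b) and the first assertion of (a).

**Convergence.** Suppose that $T_k\le T^0/\ln(k+e)$. The probability that the search ever accepts a flip raising $L$ by $\sqrt S$ or more is at most $\sum_k(k+e)^{-\sqrt S/T^0}$, which tends to 0. In the absence of such flips, $|r|$ remains $s$. The search also cannot leave the feasible set, since every $\nu_j\ge\sqrt S$. Feasible points with $|r|=s$ have $f_N=0$ and so belong to $X_{opt}$. ∎

### 5.3 Proof of Theorem 2

In the breakout method, let a flip take no time and a round of weight increases take one time unit. An execution on $\Phi$ with initial weights $1+\nu_j$ is a regular run. Each weight equals 1 plus its exposure, flips are improving, and time passes only when no flip is open. Every descent is finite, so time tends to infinity unless a solution is found.

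It remains to produce these initial weights from unit weights. Take $b=10$ and $S=S_04^{bN}$. Let the prehistory allot positive times $d_1,\dots,d_l$ to $x^1,\dots,x^l$.

Build a path that flips variables of $\Phi$ one at a time and passes through $x^1,\dots,x^l,x^0$ in order. Follow each flip by two fresh flips. On completing the arrival at each $x^i$ with $i\ge1$, mark the current node as a *stop* and add two more fresh flips. End with two fresh variables $u,u'$. As in Lemma 2, nonconsecutive nodes are not adjacent in the cube.

Let $D'$ be the length of the path, and choose an even integer $Q>4m(1+t_0)$. Forbid every complete assignment in which $u,u'$ are not both true, with the following multiplicities.

- An assignment off the path has multiplicity $Q^{D'+1}$.
- A node at distance $d$ from the end has multiplicity $Q^d$, with one exception. If the stop for $x^i$ has multiplicity $\mu$, the next node has multiplicity $(d_i+\tfrac12)\mu$.

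While the path is being traversed, the clauses of $\Phi$ have total weight below $Q/4$. At a node other than a stop, the forward flip is therefore the only improving flip.

At the stop for $x^i$, the forward flip is fresh and does not affect $\Phi$. After $d$ rounds of increases, the stop has weight $(1+d)\mu$. The forward flip first becomes improving when $d=d_i$, and no other flip becomes improving earlier.

The search thus arrives at $x^0$ with weights exactly $1+\nu_j$ on $\Phi$. All added clauses are now satisfied by $u=u'=1$, so flipping an added variable never improves the weight again. Theorem 4 applies.

Finally, add variables $r$ and a function $g$ as in Section 5.2, with the first node of the path in place of $x^0$. Forbid each complete assignment with multiplicity $\Lambda' g$, where $\Lambda'$ exceeds the number of clauses constructed so far. From every start with $|r|\le s-2$, the search descends to the first node with $|r|=s$ before increasing any weight. It never flips $r$ again. The resulting formula $\Phi_N$ is satisfiable and has the required property. ∎

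### 5.4 Proof of Theorem 3

The maximal form of Azuma's inequality, applied on dyadic intervals, and the Borel–Cantelli lemma give

$$\max_{i\le k}|M_i|=o(\sqrt{k\ln k})\quad\text{almost surely.}$$

The sum in Lemma 3 is $O(\sum_{i<k}1/T_i)=o(\sqrt{k\ln k})$. Hence $\lambda_j(k)=o(\sqrt{k\ln k})$ almost surely.

Let $d$ be the diameter of $X$. With the multipliers fixed at $\lambda(k)$, every move in $x$ during trials $k,\dots,k+d-1$ has acceptance probability at least $k^{-o(1)}$. Given the past, the search therefore follows a shortest path to $X_{opt}$ during these trials with probability at least $p^dk^{-o(1)}$.

These conditional probabilities have infinite sum over disjoint blocks of trials. Lévy's conditional Borel–Cantelli lemma shows that $X_{opt}$ is reached almost surely. ∎

**Example 1 (cont'd).** The rate $\sqrt{k/\ln k}$ is also of the right order. Suppose that $T_k=o(\sqrt{k/\ln k})$, and consider the process at $x=0$ in which all moves in $x$ are discarded. Lemma 3 gives $\lambda(k)/\sqrt{k\ln k}\to\infty$ almost surely, so $\sum_ke^{-\lambda(k)/T_k}<\infty$.

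Only finitely many discarded moves would have been accepted. Hence there are $k^*$ and $1\le\lambda^*\le k^*$ such that CSA, started in state $(0,\lambda^*)$ at trial $k^*$, has positive probability of never moving in $x$. CSA reaches this state at that trial with positive probability, by $\lambda^*$ increases followed by rejections. It therefore has positive probability of never becoming feasible. ∎

## 6 Conclusions

We have shown that CSA with unit steps and unbounded multipliers can carry out an arbitrary computation on a fixed finite set of clauses.

1. Under geometric or logarithmic cooling, its probability of converging to constrained global minima cannot be approximated by any algorithm within a fixed error below $1/2$.
2. The obstruction to predicting feasibility persists at temperatures $k^a$ for every $a<1/2$. Reachability is guaranteed for all problems when the temperature grows faster than $\sqrt{k/\ln k}$, and it can fail when the temperature is of smaller order.
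3. Undecidability does not depend on noise. It holds for the breakout method with unit initial weights and every rule for choosing improving flips.

The formulas are very large and use long and repeated clauses, so these are worst-case results. They make no claim about capped or smoothed multipliers, or about deciding whether a success probability is exactly one. We leave open whether undecidability persists for 3-CNF formulas without repeated clauses.

## References

1. E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65, 1995.
2. D. Geman, S. Geman, C. Graffigne, and P. Dong. Boundary detection by constrained optimization. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 12:609–628, 1990.
3. B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13:311–329, 1988.
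4. T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *J. Computer and System Sciences*, 57:94–124, 1998.
5. Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. arXiv:2006.09065, 2020.
6. F. Hutter, D. A. D. Tompkins, and H. H. Hoos. Scaling and probabilistic smoothing: efficient dynamic local search for SAT. *Principles and Practice of Constraint Programming*, 2002.
7. B. Luteberget and G. Sartor. Feasibility Jump: an LP-free Lagrangian MIP heuristic. *Mathematical Programming Computation*, 15:365–388, 2023.
8. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
9. V. Mirrokni and A. Skopalik. On the complexity of Nash dynamics and sink equilibria. arXiv:0902.0382, 2009.
10. P. Morris. The breakout method for escaping from local minima. *Proc. AAAI*, 40–45, 1993.
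11. A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Computing*, 20:56–87, 1991.
12. Y. Shang and B. W. Wah. A discrete Lagrangian-based global-search method for solving satisfiability problems. *J. Global Optimization*, 12:61–99, 1998.
13. B. W. Wah, Y. Chen, and T. Wang. Simulated annealing with asymptotic convergence for nonlinear constrained optimization. *J. Global Optimization*, 39:1–37, 2007.
14. B. W. Wah and T. Wang. Simulated annealing with asymptotic convergence for nonlinear constrained global optimization. *Principles and Practice of Constraint Programming*, 461–475, 1999.
15. W. Zhang and L. Wittenburg. Distributed breakout revisited. *Proc. AAAI*, 2002.
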